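\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fs}{f^{\sharp}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Gain from Invariances Does Not Require Knowing Them}
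\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain from a symmetry is usually measured by comparing the minimax risk over invariant targets with the minimax risk over all targets. This leaves open whether a learner must know the symmetry to collect the gain. We show that it need not. For Sobolev regression on a compact manifold, we construct an estimator that runs in time polynomial in the sample size and is given no group, no action and no list of candidates. For every smooth non-transitive action of every compact Lie group, its worst-case risk is $1+o(1)$ times the minimax risk of a learner who knows the action. It thus obtains both the reduction in dimension and the full factor $|G|$ of a finite group. We also locate the point where knowledge starts to matter. For targets of smoothness $s\ge2$, inputs of dimension $D$ and a quotient of dimension $d<D$, not knowing a $C^r$ action is free when $r>sD/d$ and costs a power of the sample size when $r<sD/d$. Estimators that are linear in the labels, such as kernel ridge regression, lose the reduction in dimension entirely.
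\end{abstract}

\section{Introduction}

Many prediction problems are unchanged when the input is permuted, shifted or rotated, and a large family of models has been designed to respect such symmetries \cite{zaheer,cohen,bronstein}. The usual argument for these models is that they need fewer samples. Whether a flexible model could learn the symmetry from the same samples is a matter of active debate \cite{brehmer}.

Tahmasebi and Jegelka \cite{tj} asked how many samples are saved by encoding an invariance. They considered targets of Sobolev smoothness $s$ on a compact manifold $\M$, invariant under a smooth action of a compact Lie group $G$. They obtained a minimax risk of order $(\sigma^2\vol(\M/G)/n)^{2s/(2s+d)}$, where $d$ is the dimension of the quotient. A finite group therefore multiplies the sample size by $|G|$, and a continuous group improves the exponent.

This result compares two classes of targets. It measures the benefit of the target \emph{being} invariant. To measure the benefit of \emph{encoding} the invariance, one has to keep the targets fixed and compare two learners, only one of whom is told the symmetry. Existing comparisons of this kind give the second learner a larger group together with its action, and hide only a subgroup \cite{christie,soleymani26}. That learner still knows which transformations to try. We remove this help and ask: \emph{how much of the gain survives when nothing is known about the group or the way it acts?} The possible actions now form an infinite-dimensional family, since any of them can be conjugated by an arbitrary diffeomorphism.

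\textbf{Main results.} For smooth actions, all of the gain survives. We give a polynomial-time estimator whose worst-case risk is at most $1+o(1)$ times
\[
\frac{2s+d}{d}\,L^{\frac{2d}{2s+d}}\Big(\frac{sd}{(s+d)(2s+d)}\,\frac{\omega_d}{(2\pi)^d}\,\frac{\sigma^2\vol(\M/G)}{n}\Big)^{\frac{2s}{2s+d}},
\]
where $L$ is the Sobolev radius and $\omega_d$ is the volume of the unit ball of $\R^d$. No estimator does better, even with full knowledge of the action and unlimited computation. Our estimator is not told the group, the action, the invariant metric, the input distribution, or the numbers $d,s,L,\sigma$. The action may have singular orbits, and the input distribution need not be invariant. The leading constant matters here because the gain from a finite group is itself a constant factor.

We then identify two situations in which encoding does help. The first is a rough action. For $s\ge2$ and inputs of dimension $D>d$, the conclusion above holds for $C^r$ actions with $r>sD/d$. For $s<r\le sD/d$, the best risk without knowledge of the action is $n^{-2r/(2r+D)}$ up to logarithms, and the same estimator attains it. The second is a learner that is linear in the labels. Such a learner cannot improve on the ambient rate $n^{-2s/(2s+D)}$, even if it knows the action up to an arbitrarily small smooth perturbation.

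The estimator does not try to recover the group, which need not be identifiable. It cuts the input space into small cells. On a small cell, every smooth transformation is close to a polynomial map of bounded degree, and there are only polynomially many such maps at the required precision. Averaging over the group then becomes one convex combination of polynomially many local data augmentations. The main work is to show that a combination as good as this one can be learned at negligible cost.

Our contributions are the following.
\begin{itemize}
\item We attain the exact known-symmetry minimax risk in polynomial time, for arbitrary unknown smooth actions of compact Lie groups.
\item For $s\ge2$ we find the sharp regularity of the action at which this becomes impossible, and the optimal rate below it. We also show that the reduction in dimension requires a nonlinear estimator.
\item We prove local symmetrization bounds, which replace a group average by a mixture of piecewise polynomial averages and remain valid across singular orbits.
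\end{itemize}

\section{Related Work}

The closest works concern unknown subgroups of a known group. Christie and Aston \cite{christie} take a known Lie group with a known action. They select a subgroup by minimizing an empirical error and obtain the H\"older rate of the quotient dimension, up to constants. Soleymani, Tahmasebi, Jaillet and Jegelka \cite{soleymani26} recover a subgroup of bounded index in a known finite group. Their algorithm builds on \cite{soleymani25}. Unlike ours, it returns an exactly invariant function and is also polynomial in the dimension. Its guarantee for Sobolev targets is the rate of the ambient dimension. Related questions are studied for dynamical systems in \cite{tw} and for kernels transported by a given map in \cite{nembe}. Methods that learn augmentations or nonlinear symmetries in practice include \cite{hauberg,benton,yang}. We know of no earlier result that matches the known-symmetry risk without a known ambient action.

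For known groups, the gain was studied in \cite{bietti,mei,elesedy} before \cite{tj}, and the effect of data augmentation in \cite{chen,twj}. Exact constants over ellipsoids go back to Pinsker \cite{pinsker}; see \cite{nussbaum,tsybakov} for regression and \cite{klemela} for the sphere. The constant above is the one predicted by Pinsker's theorem and the invariant Weyl law \cite{bh,donnelly}. Our contribution is to attain it without the action.

An invariant function in unknown coordinates is a composite function. Rates that combine an inner and an outer smoothness are familiar in that setting \cite{jlt,bb,sh}, and our threshold has the same origin. The general estimators of \cite{bb,sh} use exhaustive model selection or global minimization over neural networks, and determine the risk only up to constants or logarithms. An efficient method for a special nonlinear model appears in \cite{wu}.

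We borrow several tools. Our aggregation step is the $Q$-aggregation of Rigollet \cite{rigollet} and Dai, Rigollet and Zhang \cite{drz}, combined with the median of means \cite{ny}. The multiscale spaces are those of Alpert \cite{alpert}. Averaging distant patches that look alike is the idea of non-local means \cite{buades}. That linear estimators can be suboptimal on non-convex classes, or on classes that are not quadratically convex, is classical \cite{dj}.

\section{Preliminaries and Problem Statement}

The learner knows a smooth connected compact boundaryless manifold $\X$ of dimension $D$, presented by finitely many charts $\kappa_a$. Each chart smoothly embeds a neighborhood of $[-1,2]^D$ in $\X$. The sets $\kappa_a([0,1]^D)$ cover $\X$ and have disjoint interiors.\footnote{Such charts are obtained by cutting the simplices of a smooth triangulation into small cubes.} We write $C^r$ for the H\"older class with $\lceil r\rceil-1$ derivatives, the last of which have exponent $r+1-\lceil r\rceil$.

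\begin{definition}
Let $r>2$. An \emph{invariant model of class $C^r$} consists of:
\begin{itemize}
\item a smooth connected compact boundaryless Riemannian manifold $(\M,g)$, with a non-transitive isometric action of a compact Lie group $G$;
\item a positive function $w\in C^{r-1}(\M)$ whose average over each orbit is one;
\item a $C^r$ diffeomorphism $\iota:\M\to\X$.
\end{itemize}
Its \emph{distortion} is the largest of $\|\iota\|_{C^r}$, $\|\iota^{-1}\|_{C^r}$, $\|w\|_{C^{r-1}}$ and $\|1/w\|_\infty$.
\end{definition}

We identify $\M$ with $\X$ through $\iota$, so that $G$ acts on $\X$ by $C^r$ maps. The input distribution $\mu$ has density $w$ with respect to the normalized volume of $g$. The setting of \cite{tj} is $w\equiv1$ and $\iota=\mathrm{id}$. Every smooth non-transitive action on $\X$, together with every smooth positive input density, arises from such a model. To see this, take any invariant metric and rescale it conformally so that its volume is the $G$-average of $\mu$.

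Let $\M_0$ be the union of the principal orbits, an open set of full measure. As in \cite{tj}, $d\ge1$ and $\vol(\M/G)$ denote the dimension and the Riemannian volume of the manifold $\M_0/G$. Let $(\phi_\ell)$ be a complete system of invariant eigenfunctions of the Laplace--Beltrami operator $-\Delta_g$, with eigenvalues $\lambda_\ell$. We take them orthonormal for the normalized volume, and hence also for $\mu$. For $s,L,B>0$, the class of targets is
\[
\F=\Big\{f=\sum_\ell c_\ell\phi_\ell:\ \|f\|_{\Hs^s}^2=\sum_\ell\max(1,\lambda_\ell)^s c_\ell^2\le L^2,\ \ \|f\|_\infty\le B\Big\}.
\]
Boundedness is automatic when $s>D/2$. The norm $\Hs^s$ of a non-invariant function is defined in the same way, using all eigenfunctions.

We observe $n$ i.i.d.\ pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i=f(x_i)+\xi_i$, where $f\in\F$, $\E[\xi_i|x_i]=0$ and $\E[\xi_i^2|x_i]\le\sigma^2$. All lower bounds are for $\mathcal N(0,\sigma^2)$ noise. The excess population risk of an estimator is $\E\|\hat f-f\|^2_{L^2(\mu)}$. Running time counts arithmetic operations and evaluations of the charts and their inverses.

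\section{Main Results}

Put $W=\omega_d(2\pi)^{-d}\vol(\M/G)$ and
\begin{equation}\label{eq:Rstar}
R_n^\star=\frac{2s+d}{d}\,L^{\frac{2d}{2s+d}}\Big(\frac{sd}{(s+d)(2s+d)}\,\frac{\sigma^2W}{n}\Big)^{\frac{2s}{2s+d}}.
\end{equation}

\begin{theorem}[Exact risk without knowledge of the symmetry]\label{thm:main}
For each $r>2$ there is a randomized estimator $\hat f$, depending only on $r$ and the charts of $\X$, with running time $n^{O(1)}$ and the following property. For every invariant model of class $C^r$ and all $s,L,B,\sigma>0$ with $r>\max(s,2)D/d$,
\[
\sup_{f\in\F}\E\|\hat f-f\|_{L^2(\mu)}^2\le(1+o(1))\,R_n^\star .
\]
The exponent in the running time depends only on $D$ and $r$. For fixed $(\M,g,G)$, the $o(1)$ is uniform over models of bounded distortion.
\end{theorem}

With $r>\max(s,2)D$, a single estimator covers all smooth models on $\X$. The next theorem shows that revealing the model would not help.

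\begin{theorem}[Optimality among informed learners]\label{thm:lower}
Fix an invariant model and $s,L,B,\sigma>0$. Taking the infimum over all estimators, including those that depend on the model and on these parameters,
\[
\inf_{\hat f}\sup_{f\in\F}\E\|\hat f-f\|_{L^2(\mu)}^2\ge(1-o(1))\,R_n^\star .
\]
\end{theorem}

Since $R_n^\star$ is a constant times a power of $n$, the two learners need asymptotically the same number of samples to reach a small error. Both gains described in \cite{tj} are kept:
\begin{itemize}
\item \textbf{Dimension.} The rate is governed by $d$, although the learner is told neither the orbits nor their dimension.
\item \textbf{Volume.} For a faithful action of a finite group, $R_n^\star$ equals the value of \eqref{eq:Rstar} for the trivial group and $n|G|$ samples. The learner benefits from all $|G|$ copies of a region without being told where they are.
\end{itemize}

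For $s\ge2$ and $d<D$, the threshold for $r$ cannot be lowered. To state the lower bounds, fix a smooth model with $\M=\X$ and $w\equiv1$, and let only $\iota$ vary. We keep $\iota$ volume preserving, so that $\mu$ stays the same.

\begin{theorem}[The price of a rough action]\label{thm:rough}
Let $2\le s<r\le sD/d$. The estimator of Theorem \ref{thm:main} satisfies
\[
\sup_{f\in\F}\E\|\hat f-f\|_{L^2(\mu)}^2\le C\,n^{-\frac{2r}{2r+D}}(\log n)^7,
\]
uniformly over models of bounded distortion with given $(\M,g,G)$. Conversely, let $\mathcal U$ be any $C^r$ neighborhood of the identity among volume-preserving diffeomorphisms. There is $c>0$ such that, for large $n$, every estimator that is not told $\iota$ satisfies
\[
\sup_{\iota\in\mathcal U}\sup_{f\in\F}\E\|\hat f-f\|_{L^2(\mu)}^2\ge c\,n^{-\frac{2r}{2r+D}} .
\]
\end{theorem}

When $r<sD/d$, this lower bound exceeds $R_n^\star$ by a power of $n$.

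Call an estimator \emph{linear} if it has the form $\sum_iy_ia_i$, where the functions $a_i$ may depend arbitrarily on $x_1,\dots,x_n$. Kernel ridge regression is linear whenever its kernel and regularization are chosen without the labels.

\begin{theorem}[Linear estimators need the action]\label{thm:linear}
Let $d<D$, and let $\mathcal U$ be any $C^\infty$ neighborhood of the identity among volume-preserving diffeomorphisms. There is $c>0$ such that, for large $n$, every linear estimator that is not told $\iota$ satisfies
\[
\sup_{\iota\in\mathcal U}\sup_{f\in\F}\E\|\hat f-f\|_{L^2(\mu)}^2\ge c\,n^{-\frac{2s}{2s+D}} .
\]
\end{theorem}

\begin{remark}
As in \cite{tj}, the manifold and the group are fixed while $n\to\infty$. The results do not rule out an advantage from encoding at small sample sizes, in growing dimension, or in regions that the inputs never visit. The exponent in our running time is large, and we do not propose the estimator for practical use. Its output need not be exactly invariant.
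\end{remark}

\subsection{The Estimator}\label{sec:alg}

Let $k=\lceil r\rceil$, $J=\lceil\log_2n\rceil$ and $D'=D(D+1)/2$. A \emph{cell of level $j$} is the image under a chart of a dyadic subcube of $[0,1]^D$ of side $2^{-j}$. Let $V_j$ be the space of functions that are polynomials of degree at most $2k$, in chart coordinates, on each cell of level $j$. Split the data into five parts $\Sa_1,\dots,\Sa_5$ of size $\lceil n/\log n\rceil$ and a main part $\Sa_0$ of size $(1-o(1))n$.

\textbf{Pilots.} From $\Sa_1$, estimate the density of $\mu$ in each chart by the projection estimator on $V_j$, with $2^{-j}\asymp n^{-1/(2r-2+D)}$. Call the resulting measure $\hat\mu$. From $\Sa_2$, compute the mean label in each cell of side $\asymp n^{-1/(2+D)}$, using zero for empty cells, and clip to $[-\log n,\log n]$. Call this function $\tilde f$. From now on, inner products are those of $L^2(\hat\mu)$. Let $\Pi_j$ be the orthogonal projection on $V_j$, and call $\Pi_{j,j'}=\Pi_{j'}-\Pi_j$ a \emph{band}. For a subsample $\Sa$, put
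\[
Z_\Sa(v)=\langle\tilde f,v\rangle+\frac1{|\Sa|}\sum_{(x,y)\in\Sa}(y-\tilde f(x))\,v(x).
\]

\textbf{Local augmentations.} Parametrize a cell $P$ by $z\in[0,1]^D$, rescaling its chart coordinates. A \emph{polynomial family} on $P$ is a map $T(z,t)=\kappa_a(p(z,t))$ with $t\in[0,1]^{D'}$. Here $\kappa_a$ is any chart, and $p$ is an $\R^D$-valued polynomial of degree less than $k$ with coefficients in $(2n)^{-k}\Z\cap[-2,2]$, clipped to $[-1,2]^D$. Define
\[
S_Tv(x)=\mathbf 1_P(x)\int_{[0,1]^{D'}}v(T(x,t))\,dt .
\]

\textbf{Aggregation.} The input is a dictionary $v_1,\dots,v_N$, a number $\nu\in(0,1/2]$ and a fresh subsample. Split the subsample into $\lceil\log^2n\rceil$ groups of equal size, discarding any remainder. Let $\hat Z(v)$ be the median of $Z_\Sa(v)$ over the groups, and put $\eta^2=(\log n)^6/n$. By linear programming, find $\bar f$ in the span of the dictionary such that
\begin{equation}\label{eq:lp}
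|\langle\bar f,v_a-v_b\rangle-\hat Z(v_a-v_b)|\le\eta\|v_a-v_b\|\qquad\text{for all }a,b.
\end{equation}
For a probability vector $\pi$, write $v_\pi=\sum_a\pi_av_a$ and $\mathcal V(\pi)=\sum_a\pi_a\|v_a-v_\pi\|^2$. Return $v_{\hat\pi}$, where $\hat\pi$ minimizes the convex function $\|v_\pi-\bar f\|^2+\nu\mathcal V(\pi)$.

\medskip
The estimator has four steps.
\begin{enumerate}
\item Let $u\in V_J$ be the function with $\langle u,v\rangle=Z_{\Sa_0}(v)$ for all $v\in V_J$.
\item For all $0\le i\le j<j'\le J$ and $\nu\in\{2^{-1},\dots,2^{-J}\}$, do the following. On each cell of level $i$, use $\Sa_3$ to aggregate the functions $c\,\Pi_{j,j'}S_Tu$, over all polynomial families $T$ on that cell and all integers $|c|\le n$. Add the results over the cells to obtain $\hat f_{j,j'}^{\,i,\nu}$.
\item For each $j<j'$, use $\Sa_4$ to aggregate $\Pi_{j,j'}u$ and all the functions $\hat f_{j,j'}^{\,i,\nu}$, with parameter $1/2$. Call the result $\hat f_{j,j'}$.
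\item Use $\Sa_5$ to aggregate the functions $\Pi_0u+\sum_{j<j_1}\hat f_{j,j+1}+\hat f_{j_1,j_2}$ over $j_1<j_2\le J$, with parameter $1/2$. Clip the result to $[-\log n,\log n]$.
\end{enumerate}
If a step fails, for instance because \eqref{eq:lp} is infeasible, the output is zero.

\subsection{Proof Idea and Local Symmetrization Bounds}

The function $u$ is almost unbiased but very noisy. An informed learner would average it over $G$ and then smooth it. We show that, cell by cell, this operation is close to a convex combination of our dictionary.

General bounds for convex aggregation have a remainder of order $n^{-1/2}$, which can be far larger than $R_n^\star$. The remainder is smaller for a combination $\pi$ whose members are close to each other. After optimizing $\nu$, it is of order $\eta\sqrt{\mathcal V(\pi)}+\eta^2$. Copies of $u$ moved by single group elements are too noisy for this purpose. This is the reason for the parameter $t$: each member is already averaged over a small piece of the group. The next theorem measures how much noise such a piece removes. We write $s_*=\min(s,1)$ and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm.

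\begin{theorem}[Local symmetrization]\label{thm:local}
Fix an invariant model of class $C^r$, let $0<s<r$, and suppose $1/2\le d\hat\mu/d\mu\le2$. Let $b=2^{-j}$ and $\rho=2^{-i}\ge2^{-J}$ satisfy $\rho^r\le b\le\rho$, with $\rho$ small enough. To each $\tau\in G$ one can assign an operator $S_\tau$, of the form $S_T$ on every cell of level $i$, such that for all invariant $f$,
\begin{gather*}
\|\Pi_{j,j+1}(S_\tau f-f)\|\lesssim\big(b^{s-s_*}\rho^{rs_*}+b^{rs_*}\big)\|f\|_{\Hs^s},\\
\|\Pi_{j+1}S_\tau\|_\HS^2\lesssim b^{-d}\rho^{d-D},\qquad
\Big\|\Pi_{j+1}\int_GS_\tau\,d\tau\Big\|_\HS^2\lesssim b^{-d}.
\end{gather*}
\end{theorem}

There are about $\rho^{-D}$ cells. On an average cell, a single member therefore carries the noise of $(\rho/b)^d$ parameters, and aggregation costs only the square root of this number. Up to logarithms, the total price of not knowing the action in this band is $\rho^{-D}(\rho/b)^{d/2}/n$. For a smooth action the cells can be taken much larger than $b$. The price is then negligible next to the informed learner's variance $b^{-d}/n$.

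Two more ideas make the result sharp. First, the fine bands of $f$ have small amplitude and tolerate a cruder approximation of the action. This is the factor $b^{s-s_*}$ in the first bound. We therefore use \emph{larger} cells in \emph{finer} bands, which leads to the threshold $sD/d$. Second, the optimal smoother depends on the unknown metric. We approximate it by a signed mixture of small deformations, so that the same dictionary represents it as well.

\textbf{Comparison to prior work.} The methods of \cite{christie,soleymani26} first select a group and then symmetrize. Here that would mean searching a net of an infinite-dimensional family of actions. Our choices on different cells are made separately and need not fit together into an action. This is what keeps the search polynomial.

\section{Examples and Applications}

\subsection{Sets and Images in Unknown Coordinates}
Let $\M=\mathcal Y^m$ for a compact connected manifold $\mathcal Y$, and let the symmetric group permute the factors. Suppose the learner sees each tuple only after a smooth invertible encoding $\iota$ that mixes the factors. Symmetrizing over permutations of the observed coordinates is then incorrect. Theorem \ref{thm:main} still gives the risk of $n\cdot m!$ samples. In the same way, for $m\times m$ arrays with cyclic shifts it gives the risk of $nm^2$ samples.

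\subsection{Configurations of Directions}
Let $\M=(\mathbb S^2)^m$ with $m\ge3$, and let $G$ consist of joint rotations and permutations. Then $D=2m$ and $d=2m-3$. Suppose the configuration is recorded by an uncalibrated device with a $C^r$ response, and let $s\ge2$. Calibration has no first-order statistical value if $r>2ms/(2m-3)$. It improves the worst-case exponent if $s<r<2ms/(2m-3)$.

\subsection{Conserved Quantities}
A flow on $\X$ whose trajectories have a common period is an action of the circle, and its conserved quantities are the invariant functions. For a non-constant smooth flow and $D\ge2$, a conserved quantity can be learned at the rate of dimension $D-1$, with the optimal constant. The learner needs neither the equations of motion nor any observed trajectory. Equilibria are singular orbits and are allowed.

\section{Conclusion}

In the large-sample setting of \cite{tj}, the gain from a smooth invariance belongs to the target, and a polynomial-time learner can collect all of it without being told the symmetry. Encoding keeps its statistical value for linear methods and for rough actions. For $s\ge2$ and $d<D$, the dividing regularity is $r=sD/d$. We have not determined the polynomial-time threshold for $s<2$, or the logarithmic factors in Theorem \ref{thm:rough}. It also remains open whether gradient-based training attains the same risk.

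\appendix

\section{Preliminaries}

\subsection{Conventions and Sobolev Spaces}

Constants may depend on $(\M,g,G)$, the charts, a bound on the distortion, and $r,s,L,B,\sigma$. We take $n$ large. We may assume that $G$ acts faithfully, so that $\dim G\le D'$. Distances between points are those of $g$, and are locally comparable to distances in the charts. We write $d\tau$ for the Haar probability measure and $\PG v=\int_Gv\circ\tau\,d\tau$.

We use the following standard facts for $0\le s<r$. Composition with a bi-Lipschitz $C^r$ map is bounded in the Sobolev--Slobodeckij norm of order $s$, by the chain rule. In particular, $\|\cdot\|_{\Hs^s}$ is equivalent to that norm in the charts of $\X$. The squares of these norms, summed over sets with bounded overlap, are at most a constant times the global squared norm. Finally, the Bramble--Hilbert lemma \cite{ds} gives
\begin{equation}\label{eq:jackson}
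\inf_{p\in V_j}\|v-p\|_{L^2}\lesssim2^{-js}\|v\|_{\Hs^s}.
\end{equation}
This also holds within a single coarser cell. Degree $k$ suffices, and piecewise constants suffice when $s\le1$.

\subsection{The Invariant Spectrum}

The invariant Weyl law \cite{bh,donnelly} (see also \cite{tj}) states that
\begin{equation}\label{eq:weyl}
\#\{\ell:\lambda_\ell\le\lambda\}\sim W\lambda^{d/2}\qquad(\lambda\to\infty).
\end{equation}
Define the bandwidth $h$ and Pinsker's weights by
\[
h^{2s+d}=\frac{sd}{(s+d)(2s+d)}\frac{\sigma^2W}{nL^2},\qquad\psi_\ell=(1-h^s\lambda_\ell^{s/2})_+ .
\]
By \eqref{eq:weyl}, $\sum\psi_\ell\sim Wh^{-d}\frac{s}{s+d}$ and $\sum\psi_\ell^2\sim Wh^{-d}\frac{2s^2}{(s+d)(2s+d)}$. Hence
\begin{equation}\label{eq:pinsker}
L^2h^{2s}+\frac{\sigma^2}{n}\sum_\ell\psi_\ell^2\ \sim\ \frac{\sigma^2}{n}\sum_\ell\psi_\ell\ \sim\ R_n^\star\ \asymp\ h^{2s}\ \asymp\ \frac{h^{-d}}n .
\end{equation}
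Put $\Theta_t(x)=\sum_\ell e^{-t\lambda_\ell}\phi_\ell(x)^2$, and let $a(x,R)$ be the Haar measure of $\{\tau:\dist(\tau x,x)\le R\}$.

\begin{lemma}\label{lem:heat}
As $t\to0$, the functions $t^{d/2}\Theta_t$ converge in $L^1(\M)$ and locally uniformly on $\M_0$. Moreover, $\int a(x,R)\,d\mu(x)\lesssim R^{D-d}$ for all $R>0$.
\end{lemma}

\begin{proof}
The heat kernel $p_t$ has a Gaussian upper bound. It equals $(1+o(1))(4\pi t)^{-D/2}e^{-\dist(x,y)^2/4t}$ uniformly when $\dist(x,y)=O(\sqrt t)$ \cite{chavel}. We have
\[
\Theta_t(x)=\vol(\M)\int_Gp_t(x,\tau x)\,d\tau=\frac{\vol(\M)}{\vol(Gx)}\int_{Gx}p_t(x,y)\,dy .
\]
The principal orbits are the compact fibers, of dimension $D-d$, of a smooth bundle. So $(4\pi t)^{d/2}\Theta_t(x)\to\vol(\M)/\vol(Gx)$ locally uniformly on $\M_0$. The integral of this limit against the normalized volume is $\vol(\M/G)$. By \eqref{eq:weyl}, this is also the limit of the integrals. Scheff\'e's lemma gives convergence in $L^1$.

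For small $R$ we have $p_{R^2}(x,y)\gtrsim R^{-D}$ when $\dist(x,y)\le R$. Thus $a(x,R)\lesssim R^D\Theta_{R^2}(x)$, and we integrate. For larger $R$ the claim is trivial.
\end{proof}

\subsection{The Pilots and the Raw Estimate}

We prove the two upper bounds together. The accuracy $\varepsilon$ is defined as follows.
\begin{itemize}
\item Regime I (Theorem \ref{thm:main}): $r>\max(s,2)D/d$ and $\varepsilon=h^s/\log n$.
\item Regime II (Theorem \ref{thm:rough}): $2\le s<r\le sD/d$ and $\varepsilon=n^{-r/(2r+D)}\gtrsim h^s$.
\end{itemize}

Let $\theta(x)=x/(2x+D)$. In each chart, the density of $\mu$ is $C^{r-1}$ and bounded below. Taylor's theorem and Bernstein's inequality, applied to the coefficients on each cell, show that
\[
\|d\mu/d\hat\mu-1\|_\infty\lesssim n^{-\theta(r-1)}\log n
\]
with probability $1-O(n^{-2})$. We condition on such an $\Sa_1$ throughout. The norms of $L^2(\hat\mu)$ and $L^2(\mu)$ then agree up to a factor $1+o(1)$. Both are equivalent to the norm of $L^2(\M)$.

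Let $q(x)=\E(\tilde f(x)-f(x))^2$. The usual bias and variance bounds for cell averages, with \eqref{eq:jackson}, give
\begin{equation}\label{eq:q}
\|q\|_\infty\lesssim1,\qquad\int q\,d\mu\lesssim n^{-2s_*\theta(1)}\log n .
\end{equation}
Given the pilots, $Z_\Sa(v)$ has mean $\langle\fs,v\rangle$, where $\fs=f+(f-\tilde f)(d\mu/d\hat\mu-1)$. We claim that
\begin{equation}\label{eq:sharp}
\E\|\fs-f\|^2\lesssim n^{-2s_*\theta(1)-2\theta(r-1)}\log^3n\lesssim\varepsilon^2 .
\end{equation}
The first inequality follows from the two bounds above. For the second, note that $h^s\asymp n^{-\theta(sD/d)}$. If $s\ge1$, strict concavity gives $\theta(1)+\theta(r-1)>\theta(r)$, which suffices in both regimes. If $s<1$, we are in Regime I, and $r-1>D/d>sD/d$.

Also $\|f-\Pi_Jf\|\lesssim n^{-s}\lesssim\varepsilon$. With $u_0=\Pi_J\fs-f$ and $\zeta=u-\Pi_J\fs$, we therefore have
\begin{equation}\label{eq:u}
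u=f+u_0+\zeta,\qquad\E\|u_0\|^2\lesssim\varepsilon^2,\qquad
\E\langle\zeta,v\rangle^2\le\frac1{|\Sa_0|}\int(\sigma^2+q)(\Pi_Jv)^2\,d\mu ,
\end{equation}
and $\zeta$ has mean zero. In particular, for every fixed operator $U$,
\begin{equation}\label{eq:hs}
\E\|U\zeta\|^2\lesssim\|U\|_\HS^2/n .
\end{equation}

\subsection{Aggregation}

The following lemma is a version of \cite[Theorem 3.1]{drz} that needs only two moments.

\begin{lemma}\label{lem:agg}
Condition on the pilots and on a dictionary that is independent of the fresh subsample. With probability at least $1-N^2e^{-(\log n)^2/8}$, every probability vector $\pi$ satisfies
\[
\|v_{\hat\pi}-\fs\|^2\le\|v_\pi-\fs\|^2+2\nu\mathcal V(\pi)+4\eta^2/\nu .
\]
Here $\fs$ may be replaced by its projection on any subspace that contains the dictionary.
\end{lemma}

\begin{proof}
On one group, $Z_\Sa(v)$ has variance $O(\|v\|^2(\log n)^5/n)\le\eta^2\|v\|^2/4$. By the inequalities of Chebyshev and Hoeffding, $|\hat Z(v)-\langle\fs,v\rangle|\le\eta\|v\|$ holds for all $v=v_a-v_b$ with the stated probability. Then \eqref{eq:lp} is feasible, and $|\langle\bar f-\fs,v_a-v_b\rangle|\le2\eta\|v_a-v_b\|$. Put
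\[
x^2=\sum_{a,b}\hat\pi_a\pi_b\|v_a-v_b\|^2=\mathcal V(\hat\pi)+\mathcal V(\pi)+\|v_{\hat\pi}-v_\pi\|^2 .
\]
Averaging over $a$ and $b$ gives $2\langle\bar f-\fs,v_{\hat\pi}-v_\pi\rangle\le4\eta x\le\nu x^2+4\eta^2/\nu$.

The objective is $(1-\nu)\|v_\pi\|^2$ plus an affine function of $\pi$. Its value at $\pi$ therefore exceeds the minimum by at least $(1-\nu)\|v_{\hat\pi}-v_\pi\|^2$. It follows that
\[
\|v_{\hat\pi}-\fs\|^2-\|v_\pi-\fs\|^2\le\nu\mathcal V(\pi)-\nu\mathcal V(\hat\pi)-(1-\nu)\|v_{\hat\pi}-v_\pi\|^2+\nu x^2+4\eta^2/\nu .
\]
Since $\nu\le1/2$, this proves the inequality. The last sentence follows from Pythagoras' theorem.
\end{proof}

\subsection{Running Time}

There are $n^{O(1)}$ cells, tuning parameters and polynomial families. The density of $\hat\mu$ is piecewise polynomial, so inner products and projections in $V_J$ are linear algebra of polynomial size. The only other integrals are the numbers $\langle S_Tu,v\rangle$ for basis functions $v$. Their integrands are bounded by $n^{O(1)}$ unless $\max_i|y_i|>n^2$. That event has probability $O(n^{-3})$ and is treated as a failure.

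For any fixed $C$, Monte Carlo integration with $n^{O(1)}$ points therefore computes all dictionary elements to within $n^{-C}$, except with probability $e^{-n}$. This changes $v_\pi$ and $\sqrt{\mathcal V(\pi)}$ by $O(n^{-C})$, which is negligible below. After rounding to polynomially many bits, the linear and convex quadratic programs are solved in polynomial time by the ellipsoid method. The constraints \eqref{eq:lp} stay feasible, because $\eta$ is larger than Lemma \ref{lem:agg} requires by a factor of order $\sqrt{\log n}$. We ignore these numerical errors from now on.

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

We prove a more general statement, which allows an extra small deformation. Let $\rho=2^{-i}$ and $b=2^{-j}$ be as in the theorem, and let $j'>j$ with $j'-j$ bounded. Let $\vartheta$ be a smooth diffeomorphism of $\M$ at distance $O(b)$ from the identity in $C^k$. Constants in this section may depend on these two bounds. Theorem \ref{thm:local} is the case $\vartheta=\mathrm{id}$ and $j'=j+1$.

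\subsection{Construction}

Let $X_1,\dots,X_{D'}$ be a basis of the Lie algebra of $G$, followed by zeros. For $\tau\in G$ and $t\in[0,1]^{D'}$, put
\[
\tau_t=\tau\exp\Big(\rho\sum_at_aX_a\Big),\qquad\alpha_t=\tau_t\circ\vartheta .
\]
Let $P$ be a cell of level $i$, and let $x_P$ be its corner $z=0$. Choose a chart with $\alpha_0(x_P)\in\kappa_a([0,1]^D)$. In charts, $\alpha_t(x)$ is a function of $(x,\rho t)$ with bounded $C^r$ norm. Take its Taylor polynomial of degree $k-1$ at $(x_P,0)$, write it in the variables $(z,t)$, and round the coefficients to $(2n)^{-k}\Z$. For small $\rho$ this is a polynomial family on $P$, and no clipping occurs.

Doing this on every cell defines a piecewise map $\beta_t$. Since $(2n)^{-k}\le\rho^k$, on each cell we have, in the unscaled chart coordinates,
\begin{equation}\label{eq:taylor}
|\beta_t-\alpha_t|\lesssim\rho^r,\qquad|\nabla(\beta_t-\alpha_t)|\lesssim\rho^{r-1},\qquad\|\beta_t\|_{C^r}\lesssim1 .
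\end{equation}
All convex combinations of $\alpha_t$ and $\beta_t$ are thus uniformly bi-Lipschitz on $P$. They map $P$ into a cube $P^*$ of side $O(\rho)$ centered at $\alpha_t(x_P)$. These cubes have bounded overlap, because $\alpha_t$ is globally bi-Lipschitz. Hence the operator
\[
Sv=S_{\tau,\vartheta}\,v=\int v\circ\beta_t\,dt
\]
is bounded on $L^2$, uniformly in all parameters.

\subsection{Bounding the Signal}

\begin{lemma}\label{lem:signal}
For every $v\in\Hs^s$ and every $t$,
\[
\|(I-\Pi_j)(v\circ\beta_t-v\circ\alpha_t)\|\lesssim\big(b^{s-s_*}\rho^{rs_*}+b^{rs_*}\big)\|v\|_{\Hs^s}.
\]
\end{lemma}

\begin{proof}
Suppose first that $s\ge1$. On a cell $P$, put $E=\beta_t-\alpha_t$. Then
\[
v\circ\beta_t-v\circ\alpha_t=\int_0^1F_y\cdot E\,dy,\qquad F_y=(\nabla v)\circ(\alpha_t+yE),
\]
and $\|F_y\|_{\Hs^{s-1}(P)}\lesssim\|v\|_{\Hs^s(P^*)}$. On each cell $Q\subset P$ of level $j$, let $p_1$ be the $L^2(Q)$ projection of $F_y$ on polynomials of degree at most $k$. Let $p_2$ be a Taylor polynomial of $E$ of degree $k-1$, so that $|E-p_2|\lesssim b^r$ on $Q$. The product $p_1\cdot p_2$ has degree at most $2k$. Writing $F_y\cdot E-p_1\cdot p_2=(F_y-p_1)\cdot E+p_1\cdot(E-p_2)$, we get
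\[
\|F_y\cdot E-p_1\cdot p_2\|_{L^2(Q)}\lesssim\rho^r\|F_y-p_1\|_{L^2(Q)}+b^r\|F_y\|_{L^2(Q)} .
\]
Sum the squares over $Q$, using \eqref{eq:jackson} within $P$, and then over $P$. Integrating in $y$ gives the bound $(b^{s-1}\rho^r+b^r)\|v\|_{\Hs^s}$.

The same integral formula shows that $v\mapsto v\circ\beta_t-v\circ\alpha_t$ has norm $O(\rho^r)$ from $\Hs^1$ to $L^2$. It has norm $O(1)$ on $L^2$. Interpolation gives $O(\rho^{rs})$ for $s<1$.
\end{proof}

If $f$ is invariant, then $f\circ\alpha_t=f\circ\vartheta$. With $\vartheta=\mathrm{id}$, this proves the first bound of Theorem \ref{thm:local}.

\subsection{Bounding the Noise}

Now let $\tau$ be Haar distributed and let $t$ be uniform and independent of $\tau$. Then $\tau_t$ is Haar distributed. Let $(\gamma,\vartheta)$ be random and independent of $(\tau,t)$, with $\gamma$ a bounded real number. We write $\Ea$ for expectation over these auxiliary variables, and keep $\E$ for the data. Let $w_\tau$ be the function equal to $w(\tau x_P)$ on each cell $P$ of level $i$. Put $\PG^wv=\PG(wv)$ and $Av=\Ea[\gamma\,v\circ\vartheta]$.

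\begin{lemma}\label{lem:noise}
The following bounds hold.
\begin{enumerate}
\item[(i)] $\|\Pi_{j'}\Ea S\|_\HS^2\lesssim b^{-d}$ and $\|\Pi_{j'}\PG\|_\HS^2\lesssim b^{-d}$.
\item[(ii)] $\|\Pi_{j'}S\|_\HS^2\lesssim b^{-d}\rho^{d-D}$ for every $\tau$ and $\vartheta$.
\item[(iii)] If $\rho\to0$, $\rho^r/b\to0$ and $d\hat\mu/d\mu\to1$ uniformly, then $\|\Pi_{j'}(\Ea[\gamma w_\tau S]-A\PG^w)\|_\HS^2=o(b^{-d})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an orthonormal basis of $V_{j'}$ in which each element $e$ is supported in one cell $Q$ of level $j'$. There are boundedly many elements per cell, and $\|\Pi_{j'}U\|_\HS^2=\sum_e\|U^*e\|^2$ for any operator $U$.

The adjoint of composition with a map sends $e$ to the $\hat\mu$-density of the push-forward of $e\hat\mu$. For each of the maps $\tau_t$, $\alpha_t$ and $\beta_t$, this function has norm $O(1)$. Since $\rho^r\le b$, it is supported within distance $Cb$ of $\tau_tx_Q$, where $x_Q$ is a fixed point of $Q$. For any random function $e'$ with such a support, the pointwise Cauchy--Schwarz inequality gives
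\begin{equation}\label{eq:cs}
\|\Ea e'\|^2\le\sup_y\mathbf P\big(\dist(y,\tau_tx_Q)\le Cb\big)\cdot\Ea\|e'\|^2 .
\end{equation}
Also $a(x,R)\le a(x',R+2\dist(x,x'))$. Averaging over $x'\in Q$ and using Lemma \ref{lem:heat}, we obtain
\begin{equation}\label{eq:sum}
\sum_Qa(x_Q,R)\lesssim b^{-D}R^{D-d}\qquad(R\ge b).
\end{equation}

(i) If two group elements $\tau',\tau''$ both send $x_Q$ within $Cb$ of $y$, then $\tau'^{-1}\tau''$ moves $x_Q$ by at most $2Cb$. The probability in \eqref{eq:cs} is thus at most $a(x_Q,2Cb)$. Now apply \eqref{eq:sum}.

(ii) For finite $G$ we have $d=D$, and the bound only counts basis elements. Otherwise, apply \eqref{eq:cs} with only $t$ random. Fix $y$, and fix a value $t'$ for which the event holds. Write $\tau_{t'}^{-1}\tau_t=\exp X$. The random vector $X$ has length $O(\rho)$ and density $O(\rho^{-\dim G})$. On the event, $\exp X$ moves $x_Q$ by at most $2Cb$.

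Let $N=\lfloor c/\rho\rfloor$, where $c$ is so small that $NX$ stays in a ball on which $\exp$ is bi-Lipschitz. Then $(\exp X)^N=\exp(NX)$ has bounded density with respect to Haar measure. Since $G$ acts by isometries, on the event this element moves $x_Q$ by at most $2CNb$. The probability in \eqref{eq:cs} is therefore $O(a(x_Q,2CNb))$. By \eqref{eq:sum}, the sum over $e$ is $O(b^{-D}(b/\rho)^{D-d})$.

(iii) We have $A\PG^wv=\Ea[\gamma\,(wv)\circ\alpha_t]$. Let $e_\alpha$ and $e_\beta$ be the push-forwards of $e$ under $\alpha_t$ and $\beta_t$. The adjoint of the difference sends $e$ to $\Ea e'$, where
\[
e'=\gamma\big(w(\tau x_P)\,e_\beta-w\,e_\alpha\big)
\]
and $P\supset Q$. By the proof of (i), it suffices to show that $\|e'\|\to0$ uniformly.

On the support of $e_\alpha$ we have $w=w(\tau x_P)+O(\rho)$. Rescale $Q$ to the unit cube, and rescale its image by the same factor. By \eqref{eq:taylor} and $\rho^r/b\to0$, both maps are then within $o(1)$ in $C^1$ of the same affine map, whose linear part and its inverse are bounded. The rescaled and renormalized $e$ lies in a bounded set of polynomials. The density of $\hat\mu$ is constant up to a factor $1+o(1)$ on $Q$, and likewise near its image. So the two rescaled push-forwards are bounded, and they differ by $o(1)$ outside a set of measure $o(1)$. Hence $\|e_\alpha-e_\beta\|\to0$.
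\end{proof}

Parts (i) and (ii) complete the proof of Theorem \ref{thm:local}.

\section{Proofs of Theorem \ref{thm:main} and the Upper Bound in Theorem \ref{thm:rough}}

\subsection{Pinsker's Filter as a Mixture of Deformations}

Let $\Psi=(1-h^s(-\Delta_g)^{s/2})_+$, acting on all of $L^2(\M)$.

\begin{lemma}\label{lem:filter}
Fix $\delta>0$. For small $h$ there is a random pair $(\gamma,\vartheta)$ with the following properties. The number $\gamma$ is $O_\delta(1)$, and $\vartheta$ is a smooth diffeomorphism of $\M$ at distance $O_\delta(h)$ from the identity in $C^k$. The operator $Av=\Ea[\gamma\,v\circ\vartheta]$ commutes with $G$, and $A-\Psi$ has norm at most $\delta$ on both $L^2(\M)$ and $\Hs^s(\M)$.
\end{lemma}

\begin{proof}
Embed $\M$ isometrically in a Euclidean space. Let $Y$ be a standard Gaussian vector of that space, and let $Y_x$ be its projection on $T_x\M$. Put
\[
\vartheta_{t,Y}(x)=\exp_x(\sqrt{2t}\,Y_x),\qquad H_tv=\Ea\big[\mathbf 1_{|Y|\le R}\;v\circ\vartheta_{t,Y}\big].
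\]
For $|Y|\le R$, the map $\vartheta_{t,Y}$ is within $O(\sqrt t)$ of the identity in every $C^m$. The law of $Y_x$ on this event is rotation invariant and is the same at every $x$. So $H_t$ commutes with isometries.

The kernel of $H_t$ is supported where $\dist(x,y)\le R\sqrt{2t}$. By the heat kernel asymptotics, it is at most $(1+c_t)p_t$ for some numbers $c_t\to0$. The nonnegative kernel of $(1+c_t)e^{t\Delta_g}-H_t$ has row integrals $\mathbf P(|Y|>R)+o(1)$. The same holds for its column integrals, because the Jacobian of $\vartheta_{t,Y}$ tends to one. Schur's test gives
\[
\limsup_{t\to0}\|H_t-e^{t\Delta_g}\|_{L^2\to L^2}\le\mathbf P(|Y|>R).
\]

By the Stone--Weierstrass theorem, $(1-x^{s/2})_+$ is within $\delta/4$ of a finite sum $\sum_{l\ge1}c_le^{-lx}$, uniformly on $[0,\infty)$. Put $A=\sum_lc_lH_{lh^2}$ and $c=\sum_l|c_l|$. For $R$ large and $h$ small, $\|A-\Psi\|_{L^2\to L^2}\le\delta/2$. To write $A$ in the required form, draw $l$ with probability $|c_l|/c$. Take $(\gamma,\vartheta)=(c\,\mathrm{sign}(c_l),\vartheta_{lh^2,Y})$ if $|Y|\le R$, and $(0,\mathrm{id})$ otherwise.

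Fix an integer $m$. As $h\to0$, the coefficients of $\Delta_g^m$ conjugated by $\vartheta$ converge uniformly to those of $\Delta_g^m$. So composition with $\vartheta$ has norm at most $2$ on $\Hs^{2m}$ for small $h$, and $A-\Psi$ has norm at most $2c+1$ there. By interpolation, its norm on $\Hs^s$ is at most $(\delta/2)^{1-s/2m}(2c+1)^{s/2m}$. This is at most $\delta$ if $m$ is chosen large.
\end{proof}

\subsection{Reduction to Bands}

Outside an event of probability $O(n^{-2})$, every aggregation call satisfies Lemma \ref{lem:agg}. Because of the final clipping, the exceptional events contribute $O(n^{-2}\log^2n)$ to the risk. Let $\E'$ denote expectation restricted to the good event, and put $\mathcal E_{j,j'}=\E'\|\hat f_{j,j'}-\Pi_{j,j'}\fs\|^2$. Let $\hat F$ be the output before clipping. Step 4, orthogonality of the bands, \eqref{eq:jackson} and \eqref{eq:sharp} give, for all $j_1<j_2\le J$,
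\begin{equation}\label{eq:total}
\E'\|\hat F-\fs\|^2\le\sum_{j<j_1}\mathcal E_{j,j+1}+\mathcal E_{j_1,j_2}+C\big(2^{-2sj_2}+\varepsilon^2+\eta^2\big).
\end{equation}
Clipping does not increase the distance to $f$. By \eqref{eq:sharp}, it is therefore enough to bound the right side.

Fix $i\le j<j'$ and write $\Pi=\Pi_{j,j'}$. This projection commutes with multiplication by any function that is constant on the cells of level $i$. Let $S$ be the random operator of Appendix \ref{app:local}. Let $\Gamma$ be an auxiliary random function that is constant on these cells, with integer values of size at most $n$.

On each cell, the restriction of $\Pi\Gamma Su$ is a random element of the dictionary in Step 2. Its law is a probability vector $\pi$. The sum of $\mathcal V(\pi)$ over the cells is at most $\Ea\|\Pi\Gamma Su-\Pi f\|^2$, because the mean minimizes the average squared distance. Apply Lemma \ref{lem:agg} on the $O(\rho^{-D})$ cells, and then in Step 3 with a point mass. With $\bar S=\Ea[\Gamma S]$, we obtain
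\begin{equation}\label{eq:band}
\mathcal E_{j,j'}\le\E\|\Pi\bar Su-\Pi\fs\|^2+2\nu\,\E\,\Ea\|\Pi\Gamma Su-\Pi f\|^2+C\rho^{-D}\eta^2/\nu .
\end{equation}
We always take $\nu\asymp(b/\rho)^{d/2}$, where $b=2^{-j}$. Such a value is in the grid, because every band used below has $b\gtrsim h$ and $h^{d/2}\gg1/n$.

\subsection{Bands of One Level}

Define
\[
b_0=\varepsilon^{1/(rs_*)},\qquad\rho(b)=(\varepsilon\,b^{s_*-s})^{1/(rs_*)},\qquad K(b)=b^{-d/2}\rho(b)^{-(D-d/2)} .
\]
If $b>b_0$, use the candidate $\Pi_{j,j+1}u$ in Step 3. By \eqref{eq:hs}, $\mathcal E_{j,j+1}\lesssim b^{-D}/n+\eta^2$.

If $\varepsilon^{1/s}\le b\le b_0$, then $\rho(b)\ge b_0\ge b$ and $\rho(b)^r\le b$. Round $\rho(b)$ down to a power of two and call it $\rho$. Then Appendix \ref{app:local} applies, and the bound of Lemma \ref{lem:signal} for $v=f$ is $O(\varepsilon)$. Take $\vartheta=\mathrm{id}$ and $\Gamma=1$. Theorem \ref{thm:local}, \eqref{eq:u} and \eqref{eq:hs} give
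\[
\E\|\Pi\bar Su-\Pi f\|^2\lesssim\varepsilon^2+b^{-d}/n,\qquad\E\|\Pi Su-\Pi f\|^2\lesssim\varepsilon^2+b^{-d}\rho^{d-D}/n .
\]
So \eqref{eq:band} yields $\mathcal E_{j,j+1}\lesssim\varepsilon^2+b^{-d}/n+\eta^2K(b)$.

The function $K$ is a constant times a power of $b$, so on any interval it is largest at an endpoint. Also $K(b_0)\le b_0^{-D}$. Hence, for every $b_1\in[\varepsilon^{1/s},b_0]$,
\begin{equation}\label{eq:lowbands}
\sum_{j:\,2^{-j}\ge b_1}\mathcal E_{j,j+1}\lesssim\frac{b_1^{-d}}n+\big(\varepsilon^2+\eta^2b_0^{-D}+\eta^2K(b_1)\big)\log n .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:rough}]
In Regime II, take $b_1=\varepsilon^{1/s}$. Let $j_1$ be the last level with $2^{-j_1}\ge b_1$, and let $j_2=j_1+1$. We have $b_0^{-D}=\varepsilon^{-D/r}=n\varepsilon^2$. Since $d/s\le D/r$ and $s\ge2$,
\[
b_1^{-d}\le\varepsilon^{-D/r},\qquad K(b_1)=\varepsilon^{-\frac d{2s}-\frac{D-d/2}{rs}}\le\varepsilon^{-D/r}.
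\]
Now \eqref{eq:total} and \eqref{eq:lowbands} bound the risk by $C\varepsilon^2\log^7n$.
\end{proof}

\subsection{The Top Band and the Exact Constant}

We now work in Regime I. Fix $\Lambda>2$ and then $\delta>0$. Choose $j_1$ and $j_2$ so that
\[
b=2^{-j_1}\in[\Lambda h,2\Lambda h),\qquad2^{-j_2}\in(h/2\Lambda,h/\Lambda].
\]
For large $n$ we have $j_2\le J$ and $\varepsilon^{1/s}\le b\le b_0$. Up to logarithmic factors, $b_0^{-D}$ is $h^{-\max(s,1)D/r}$ and $K(b)$ is $h^{-d/2-(D-d/2)/r}$. By the assumption on $r$, both are $O(h^{-d+c})$ for some $c>0$. So \eqref{eq:total} and \eqref{eq:lowbands} give
\begin{equation}\label{eq:almost}
\E'\|\hat F-\fs\|^2\le\mathcal E_{j_1,j_2}+C(\Lambda^{-d}+\Lambda^{-2s})h^{2s}+o(h^{2s}),
\end{equation}
where $C$ depends on neither $\Lambda$ nor $\delta$.

Let $\Pi=\Pi_{j_1,j_2}$, and let $\rho$ be $\rho(b)$ rounded down to a power of two. Then $\rho^r\asymp h(\log n)^{-1/s_*}$. Thus $\rho\to0$, $\rho^r/b\to0$ and $\nu\to0$. Take $(\gamma,\vartheta)$ from Lemma \ref{lem:filter}. Obtain $\Gamma$ by rounding $\gamma w_\tau$ on each cell to an adjacent integer, randomly and without bias. Then $\Gamma$ is bounded and $\bar S=\Ea[\gamma w_\tau S]$.

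\textbf{The cost of aggregation.} Lemma \ref{lem:signal} and \eqref{eq:jackson} give $\|\Pi Sf\|\le\|\Pi(f\circ\vartheta)\|+O(\varepsilon)=O(h^s)$, and also $\|\Pi f\|=O(h^s)$. With Lemma \ref{lem:noise}(ii), the last two terms of \eqref{eq:band} are
\[
O\big(\nu h^{2s}+\eta^2K(b)\big)=o(h^{2s}).
\]

It remains to bound the first term of \eqref{eq:band}. Replacing $\fs$ by $f$ and $u$ by $f+\zeta$ changes its square root by $O(\varepsilon)=o(h^s)$. Since $\PG w=1$, we have $\PG^wf=f$. We split $\Pi\bar S(f+\zeta)-\Pi f$ into three parts:
\begin{equation}\label{eq:three}
\Pi\big(\Psi\PG^w(f+\zeta)-f\big)+\Pi(A-\Psi)\PG^w(f+\zeta)+\Pi(\bar S-A\PG^w)(f+\zeta).
\end{equation}

\textbf{The informed estimator.} In the first part we may drop the projection $\Pi$. The bias satisfies $\|\Psi f-f\|^2_{L^2(\mu)}\le L^2h^{2s}$. The noise is
\[
\Psi\PG^w\zeta=\sum_\ell\psi_\ell\langle\zeta,\phi_\ell\rangle_{L^2(\mu)}\phi_\ell=\sum_\ell\psi_\ell\langle\zeta,\tilde\phi_\ell\rangle\phi_\ell,\qquad\tilde\phi_\ell=\Pi_J\Big(\phi_\ell\frac{d\mu}{d\hat\mu}\Big).
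\]
When $\psi_\ell>0$ we have $\|\phi_\ell\|_{\Hs^1}\le1/h$. So \eqref{eq:jackson} gives $\|\tilde\phi_\ell-\phi_\ell\|=o(1)$ uniformly in such $\ell$. Using \eqref{eq:u} and $\psi_\ell^2\le e^{1-h^2\lambda_\ell}$, we get
\[
|\Sa_0|\;\E\|\Psi\PG^w\zeta\|_{L^2(\mu)}^2\le\sigma^2\sum_\ell\psi_\ell^2+e\int q\,\Theta_{h^2}\,d\mu+o(h^{-d}).
\]
The functions $h^d\Theta_{h^2}$ converge in $L^1$ by Lemma \ref{lem:heat}. The function $q$ is bounded and tends to zero in $L^1$ by \eqref{eq:q}. The integral is therefore $o(h^{-d})$. Since $\zeta$ has mean zero, \eqref{eq:pinsker} shows that the first part has mean square at most $(1+o(1))R_n^\star$.

\textbf{Replacing the filter.} By \eqref{eq:jackson} and Lemma \ref{lem:filter}, $\|\Pi(A-\Psi)f\|\lesssim\delta b^s$. Both $A$ and $\Psi$ commute with $\PG$, so $\Pi(A-\Psi)\PG^wv=\Pi\PG(A-\Psi)(wv)$. By Lemma \ref{lem:noise}(i), this operator has Hilbert--Schmidt norm at most $C_\Lambda\delta h^{-d/2}$. The second part of \eqref{eq:three} thus has root mean square at most $C_\Lambda\delta h^s$, where $C_\Lambda$ does not depend on $\delta$.

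\textbf{Replacing the action.} We have $f\circ\alpha_t=f\circ\vartheta$ and $\Ea w_\tau=1$, and $\tau$ is independent of $(\gamma,\vartheta)$. Hence $Af=\Ea[\gamma w_\tau\,f\circ\alpha_t]$, and
\[
\Pi(\bar S-A\PG^w)f=\Ea\big[\gamma w_\tau\,\Pi(f\circ\beta_t-f\circ\alpha_t)\big].
\]
This has norm $O(\varepsilon)$ by Lemma \ref{lem:signal}. The contribution of $\zeta$ has mean square $o(h^{-d}/n)$, by Lemma \ref{lem:noise}(iii) and \eqref{eq:hs}. So the third part has root mean square $o(h^s)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inserting these bounds in \eqref{eq:almost} gives
\[
\limsup_{n\to\infty}\ \frac1{R_n^\star}\sup_{f\in\F}\E\|\hat f-f\|^2_{L^2(\mu)}\le(1+C_\Lambda\delta)^2+C(\Lambda^{-d}+\Lambda^{-2s}).
\]
The estimator depends on neither $\delta$ nor $\Lambda$. Let $\delta\to0$ and then $\Lambda\to\infty$. All estimates used $\iota$ and $w$ only through the bound on the distortion, which gives the stated uniformity.
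\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We follow Pinsker's argument with a Gaussian prior \cite{pinsker,tsybakov}. A cutoff near the non-principal orbits keeps the random target bounded.

Fix a small $\delta>0$. By Lemma \ref{lem:heat}, there is a smooth invariant function $0\le\chi\le1$, compactly supported in $\M_0$, with $\int(1-\chi^2)\Theta_{h^2}\,d\mu\le\delta h^{-d}$ for small $h$. Let $I=\{\ell:\delta\le h\sqrt{\lambda_\ell}<1\}$. Put
\[
f=\chi v,\qquad v=\sum_{\ell\in I}c_\ell\phi_\ell,
\]
where the $c_\ell$ are independent centered Gaussians with variances $\Sigma_\ell=(1-\delta)\frac{\sigma^2}n\frac{\psi_\ell}{1-\psi_\ell}$.

\textbf{The prior concentrates on $\F$.} The variable $\|v\|_{\Hs^s}^2$ is a weighted sum of independent $\chi^2_1$ variables, with weights $O(h^d)$. By \eqref{eq:pinsker}, its mean is
\[
(1-\delta)h^{-2s}\frac{\sigma^2}n\sum_{\ell\in I}\psi_\ell(1-\psi_\ell)\le(1-\delta+o(1))L^2 .
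\]
So it is at most $(1-\delta/2)L^2$, except with probability $e^{-ch^{-d}}$. The operator $\max(1,-\Delta_g)^{s/2}$ is pseudodifferential of order $s$ \cite{seeley}, and its commutator with $\chi$ has order $s-1$. Therefore
\[
\|\chi v\|_{\Hs^s}\le\|v\|_{\Hs^s}+C\|v\|_{\Hs^{s-1}}\le(1+Ch/\delta)\|v\|_{\Hs^s}.
\]
On the support of $\chi$ we have $\Theta_{h^2}\lesssim h^{-d}$. Each $f(x)$ is thus Gaussian with variance $O(h^{2s})$. When $\|v\|_{\Hs^s}\le L$, the Sobolev embedding shows that the Lipschitz constant of $f$ is $n^{O(1)}$. A union bound over a net of polynomial size now controls $\|f\|_\infty$. Altogether, $f\in\F$ except with probability $e^{-n^c}$, for some $c>0$.

Any estimator may be clipped to $[-B,B]$. By the Cauchy--Schwarz inequality, its maximal risk over $\F$ is then at least the Bayes risk minus $o(1/n)$.

\textbf{The Bayes risk.} Let $M$ be the Gram matrix of $(\chi\phi_\ell)_{\ell\in I}$ in $L^2(\mu)$, so that $0\preceq M\preceq\mathrm{Id}$. Let $\hat M$ be its empirical version, and let $\Sigma=\mathrm{diag}(\Sigma_\ell)$. The posterior covariance of the coefficients is $(\Sigma^{-1}+n\hat M/\sigma^2)^{-1}$. Matrix inversion is operator convex and order reversing. So the Bayes risk is
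\[
\E\tr\big[M(\Sigma^{-1}+n\hat M/\sigma^2)^{-1}\big]\ge\sum_{\ell\in I}\frac{M_{\ell\ell}}{\Sigma_\ell^{-1}+n/\sigma^2}\ge(1-\delta)\frac{\sigma^2}n\sum_{\ell\in I}M_{\ell\ell}\psi_\ell .
\]
The choice of $\chi$ gives $\sum_{\ell\in I}(1-M_{\ell\ell})\le e\delta h^{-d}$. By \eqref{eq:weyl}, the indices outside $I$ contribute $O(\delta^dh^{-d})$ to $\sum_\ell\psi_\ell$. With \eqref{eq:pinsker}, the Bayes risk is at least $(1-O(\delta)-o(1))R_n^\star$. Letting $\delta\to0$ completes the proof. \qed

\section{Proofs of the Lower Bounds in Theorems \ref{thm:rough} and \ref{thm:linear}}

In both theorems $1\le d<D$, so $D\ge2$. Here we keep $\iota$ explicit: a target $f\in\F$ gives the regression function $f\circ\iota^{-1}$ on $\X$. Let $F\in\F$ be a small multiple of a non-constant invariant eigenfunction.

Near a point where $dF\ne0$, choose smooth coordinates $z$, centered at that point, in which $F=F_0+z_1$ with $F_0$ constant. Replace $z_2$ by the integral of the density of $\mu$ along $z_2$. In the new coordinates, $\mu$ is Lebesgue measure.

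\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rough}]
Fix a smooth divergence-free vector field, compactly supported in $(0,1)^D$, whose first component is not identically zero. Let $\Phi_t$ be its flow. Put $b=n^{-1/(2r+D)}$, and place $N\asymp b^{-D}$ disjoint cubes $Q=z_Q+(0,b)^D$ in the coordinate patch. For $\theta\in\{0,1\}^N$, define
\[
\iota_\theta^{-1}(z)=z_Q+b\,\Phi_{c\,\theta_Qb^{r-1}}\big((z-z_Q)/b\big)\qquad(z\in Q),
\]
and let it be the identity elsewhere. These maps preserve volume. The derivatives of order $m$ of $\iota_\theta^{\pm1}-\mathrm{id}$ are $O(cb^{r-m})$, so $\iota_\theta\in\mathcal U$ for small fixed $c$.

Changing one bit $\theta_Q$ changes $F\circ\iota_\theta^{-1}$ only on $Q$, by a function of squared norm $\asymp c^2b^{2r+D}=c^2/n$. The input distribution does not change. The Kullback--Leibler divergence between the two samples is thus $O(c^2/\sigma^2)$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} gives a risk of order at least $N/n\asymp n^{-2r/(2r+D)}$.
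\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\chi$ be a smooth cutoff supported in the patch and equal to one near the origin. For $a\ge2$, the vector field
\[
Y_a=\partial_a(\chi z_a^2/2)\,\partial_1-\partial_1(\chi z_a^2/2)\,\partial_a
\]
is divergence free, and equals $z_a\partial_1$ near the origin. Let $\iota_\theta^{-1}$ be the time-one flow of $\sum_{a\ge2}\theta_aY_a$. For small $\theta$ we have $\iota_\theta\in\mathcal U$. Moreover, on a fixed small cube $Q=[0,l]^D$,
\[
F\circ\iota_\theta^{-1}=F_0+z_1+\sum_{a\ge2}\theta_az_a .
\]

Put $b=n^{-1/(2s+D)}$. Consider the $N\asymp b^{-D}$ integer vectors $m$ with $1/b\le m_1\le2/b$ and $0\le m_a\le c/b$ for $a\ge2$. The function $cb^s\cos(2\pi m_1(F-F_0)/l)$ is invariant. By interpolation between integer Sobolev norms, it lies in $\F$ for small fixed $c$. With $\theta_a=m_a/m_1$, its regression function $f_m$ equals $cb^s\cos(2\pi m\cdot z/l)$ on $Q$. The normalized functions $e_m\propto f_m\mathbf 1_Q$ are orthonormal in $L^2(\mu)$, and $\langle f_m,e_m\rangle=c_1b^s$ for a constant $c_1>0$. Inner products in this proof are those of $L^2(\mu)$.

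Condition on the inputs, whose law does not depend on $m$. Let $\hat f=\sum_iy_ia_i$ and $U=\sum_i\|a_i\|^2$. The variance of $\hat f$ is $\sigma^2U$. Under the target $f_m$, the mean of $\langle\hat f,e_m\rangle$ is $t_m=\sum_if_m(x_i)\langle a_i,e_m\rangle$. The inequalities of Cauchy--Schwarz and Bessel give
\[
\frac1N\sum_mt_m^2\le\frac{nc^2b^{2s}}N\,U\le CU .
\]
The squared bias is at least $(c_1b^s-t_m)^2\ge c_1^2b^{2s}/2-t_m^2$. Averaged over $m$, the conditional risk is therefore at least
\[
\sigma^2U+\big(c_1^2b^{2s}/2-CU\big)_+\gtrsim b^{2s}=n^{-2s/(2s+D)} .
\]
Taking the expectation over the inputs completes the proof.
\end{proof}

\end{document}
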